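# Thresholding without Thinning: a $k^{3/2}$ Barrier for General Random Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore decode $y=\Phi x+e$, where $\Phi$ is $n\times N$ and $n\le N$, by repeating three operations. They collect all columns whose correlation with the residual $r$ is at least $\delta\|r\|/\sqrt k$, solve a least squares problem, and thin the collection back to $k$ columns. Their decoder is $\ell_2$ instance-optimal in probability from $O(k\log(eN/k))$ measurements, for every random family with a standard concentration property. They asked whether the thinning is necessary. We show that it is. For fixed $\delta\le1/5$ and $Ck\log N\le n\le ck^{3/2}$, we construct a family with i.i.d. isotropic subgaussian rows and a $k$-sparse vector which, with high probability, no iterate of the unthinned scheme recovers. The exponent $3/2$ is sharp. If it is stopped before it holds more than $2k$ columns, the unthinned scheme is instance-optimal in probability for every family with the concentration property, once $n\ge C(k^{3/2}+k\log(eN/k))$. In the first range of $n$ an additive error remains. When $N/k$ is at most a fixed power of $n/k$, its worst-case size is $(k/n)^{\Theta(n^2/k^2)}\|x\|$.

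**AMS Subject Classification:** 94A12, 41A25, 60B20

**Key Words:** Compressed sensing, instance optimality in probability, thresholding, thinning, lower bounds, random matrices.

## 1 Introduction

### 1.1 Background

Let $x\in\mathbb R^N$ be observed through $y=\Phi x+e$, where $\Phi$ is an $n\times N$ matrix with columns $\phi_i$ and $e$ is noise. We write $\|\cdot\|$ for the Euclidean norm and $\sigma_k(x)$ for the Euclidean distance from $x$ to the set $\Sigma_k$ of $k$-sparse vectors. A decoder with output $x^*$ is *instance-optimal in probability* if, for each fixed $x$,
$$\|x-x^*\|\le C(\sigma_k(x)+\|e\|)\tag{1.1}$$
with high probability on the draw of $\Phi$. Randomness cannot be avoided, since one matrix can serve all $x$ only if $n$ is comparable to $N$ [5].

Cohen, Dahmen and DeVore [4] obtained (1.1) for $n\ge Ck\log(eN/k)$ with a thresholding decoder, **SThresh**, which is related to CoSaMP [9]. Their only assumption, called **P1**, is that $\|\Phi x\|$ concentrates around $\|x\|$. The decoder maintains a bucket of indices. Given the residual $r$, it adds every $i$ with
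$$|\langle r,\phi_i\rangle|\ge\delta\|r\|/\sqrt k,\tag{1.2}$$
fits $y$ by least squares, and then *thins* the bucket by keeping the $k$ largest coefficients.

They ask in [4, §1.2 and §6] whether the scheme needs this last operation. As a partial answer they analyze a variant, **ThreshII**, which does not thin but uses a fresh block of rows at each step. It is studied for i.i.d. entries and under a second property **P2**. Its error bound has an extra term $\varepsilon\|x\|$, with $\varepsilon=\exp(-cn/(k\log N))$.

Several other results bear on the question. The rule (1.2) without thinning is Stagewise Orthogonal Matching Pursuit [7] with a different threshold. The analysis in [7] concerns independent columns and a bounded number of stages. For independent subgaussian columns and noiseless sparse signals, the argument of Tropp and Gilbert [11] shows that no wrong index passes (1.2) when $n\ge Ck\log N$. Yang and de Hoog [13] treat a thresholded pursuit under coherence and restricted isometry conditions.

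Finally, Zhang [14] proved that Orthogonal Matching Pursuit (OMP), which adds one index at a time and removes none, is stable under a restricted isometry property of order $O(k)$; see also [6]. Thus OMP satisfies (1.1) under **P1** alone. All of this suggests that thinning could also be dropped from **SThresh**. We know of no earlier result that decides whether it can.

### 1.2 Objectives

We show that it cannot, and we determine what is lost. Put $R:=n/k$ and fix $\delta\le1/5$.

(i) Let $Ck\log N\le n\le k^{3/2}/250$. There is a family with i.i.d. rows, satisfying **P1** and **P2**, and there is an $x\in\Sigma_k$, such that with high probability every iterate of the unthinned scheme has error at least $R^{-2500R^2}\|x\|$ (Theorem 7.1).

(ii) Assume only **P1** and $n\ge Ck\log(eN/k)$. The unthinned scheme, stopped before its bucket exceeds $2k$ indices, satisfies (1.1) up to a term $\varepsilon\|x\|$ with
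$$\varepsilon=\exp\Big(-c\,\frac{R^2\log^2R}{\log(eN/k)}\Big).\tag{1.3}$$
If also $n\ge Ck^{3/2}$, then one can take $\varepsilon=0$ (Theorem 4.1).

Hence, when $\log N\le c\sqrt k$, removing the thinning raises the number of measurements needed under **P1** to the exact order $k^{3/2}$. The exponents in (i) and (1.3) agree up to constants when $N/k$ is at most a fixed power of $R$. The exponent in (1.3) is quadratic in $R$, while that of **ThreshII** is linear, and it requires neither independence, nor **P2**, nor fresh rows.

The exponent $3/2$ arises as follows. Projecting out $m$ columns can bias the correlations among the others by an amount of order $m/n$. A bias of this order is known for least squares in misspecified regression; see [3]. For $m\approx k$ it exceeds the threshold in (1.2) when $n\lesssim k^{3/2}$. In our example each wrong selection increases the bias, and the size of the bucket follows $m\mapsto m+ckm^2/n^2$. This recursion blows up after about $R^2$ steps. Statement (ii) rests on showing that no family with **P1** fills the bucket much faster.

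In §2 we list the properties of random matrices that we use. The scheme and a deterministic error bound are given in §3. We derive (ii) from that bound in §4 and prove the bound in §5. The example is constructed in §6 and analyzed in §7. The probabilistic verifications are in §8.

The negative result concerns the rule (1.2) and general families. It does not apply to OMP or to matrices with independent entries. When $N/k$ is not polynomially bounded in $R$, a factor $\log(eN/k)/\log R$ separates the exponents in (i) and (1.3), and we leave this gap open.

## 2 The Setting

Throughout, $k\le n\le N$ and logarithms are natural. The two properties from [4] are the following.

**P1:** $\operatorname{Prob}\{|\,\|\Phi x\|^2-\|x\|^2|>t\|x\|^2\}\le b_1e^{-c_1nt^2}$ for all $x\in\mathbb R^N$ and $0<t\le1$.

**P2:** $\operatorname{Prob}\{|\langle z,\phi_i\rangle|>t\|z\|\}\le b_2e^{-c_2nt^2}$ for all $z\in\mathbb R^n$, all $i$ and $t>0$.

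We make the range $t\le1$ in **P1** explicit, since Gaussian matrices already require a bounded range.

The positive results use restricted isometry bounds of all orders at once, as does the multiresolution RIP of [10]. Let $H:=\Phi^*\Phi-\mathrm{Id}$, and let $H_I$ be its principal submatrix on $I$. Given a set $S$ of $k$ indices and $\lambda\ge1$, define the weight of a set $I$ by
$$w(I):=\#(I\cap S)+\lambda\,\#(I\setminus S).$$

**GRIP**$(S,\kappa,\lambda)$: The matrix $\Phi$ has this *graded restricted isometry property* if
$$\|H_I\|^2\le\kappa\Big(\frac{w(I)}k+\kappa^2\Big)\qquad\text{whenever }\#I\le4k.\tag{2.1}$$

**Proposition 2.1** *Assume **P1** and let $\zeta>0$. There are $A,C\ge1$, depending only on $c_1$ and $\zeta$, such that for $n\ge Ck\log(eN/k)$ each of the following holds with probability at least $1-b_1k^{-\zeta}$.*

(i) *For a given $S$, the property **GRIP**$(S,\kappa,\lambda)$ with $\kappa=A(\log R)/R$ and $\lambda=\log(eN/k)/\log R$.*

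(ii) *For all $S$ simultaneously, the property **GRIP**$(S,\kappa,1)$ with $\kappa=A\log(eN/k)/R$.*

The proof is in §8. We also use two standard facts from [12, §2.8, §4.2 and §4.4].

*Nets.* The unit sphere of $\mathbb R^m$ has a $t$-net with at most $(1+2/t)^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.

*Bernstein's inequality.* If $Y_1,\dots,Y_p$ are independent, $p\le n$, and $\mathbb Ee^{|Y_i|/K}\le2$, then
$$\operatorname{Prob}\Big\{\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>tKn\Big\}\le2e^{-cnt^2},\qquad0<t\le1,\tag{2.2}$$
with $c$ absolute. A product of two centered Gaussian variables of variance at most one satisfies the hypothesis with $K=4$.

## 3 The thresholding algorithm without thinning

Let $X(\Lambda)$ be the space of vectors supported in $\Lambda$, and let $P_\Lambda$ be the orthogonal projector onto $\Phi X(\Lambda)$. We write $v_\Lambda$ for the restriction of $v$ to $\Lambda$. Deleting the thinning from **SThresh** gives the following scheme.

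**NThresh**$[y,k,\delta]\to x^*$

(i) Set $j=0$ and $\Lambda_0=\emptyset$.

(ii) Let $x^j$ minimize $\|y-\Phi z\|$ over $z\in X(\Lambda_j)$, and put $r^j:=y-\Phi x^j=y-P_{\Lambda_j}y$.

(iii) If $r^j=0$, or if no index satisfies (1.2) with $r=r^j$, go to (iv). Otherwise form $\Lambda_{j+1}$ by adding all such indices to $\Lambda_j$, increase $j$, and return to (ii).

(iv) Output the last $x^j$ with $\#\Lambda_j\le2k$.

In practice one stops as soon as the bucket exceeds $2k$. We let the iteration continue so that the negative result covers every stopping rule.

**Theorem 3.1** *Let $0<\delta\le1/5$. There are $\kappa_0,c_0,C>0$, depending only on $\delta$, with the following property. Suppose that $\Phi$ satisfies **GRIP**$(S,\kappa,\lambda)$ with $\kappa\lambda\le\kappa_0$, and set*
$$\ell:=\Big\lfloor\frac15\log\frac1\kappa\Big\rfloor,\qquad T:=\Big\lfloor\frac{c_0\ell^2}{\kappa^2\lambda}\Big\rfloor.$$
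*Let $x\in X(S)$ and $y=\Phi x+e$, with $e$ arbitrary.*

(i) *The output satisfies $\|x-x^*\|\le C\|e\|+4\kappa^{T/4}\|x\|$.*

(ii) *If $\kappa^2k\le c_0\ell^2$, then $\|x-x^*\|\le C\|e\|$.*

The proof occupies §5. We first draw the consequences for random families.

## 4 The algorithm in the stochastic setting

**Theorem 4.1** *Let $0<\delta\le1/5$ and $\zeta>0$, and assume **P1**. There are $C,c>0$, depending only on $\delta,\zeta,c_1$, such that the following holds for $n\ge Ck\log(eN/k)$. For each $x\in\mathbb R^N$, with probability at least $1-2b_1k^{-\zeta}$, the output of **NThresh** satisfies*
$$\|x-x^*\|\le C(\sigma_k(x)+\|e\|)+\varepsilon\|x\|\qquad\text{for all }e\in\mathbb R^n,\tag{4.1}$$
*with $\varepsilon$ given by (1.3). If moreover $n\ge Ck^{3/2}$, then (4.1) holds with $\varepsilon=0$.*

**Proof:** Let $S$ index $k$ largest entries of $x$, and write $y=\Phi x_S+(\Phi x_{S^c}+e)$. By **P1**, we have $\|\Phi x_{S^c}\|\le\sqrt2\sigma_k(x)$ outside an event of probability at most $b_1e^{-c_1n}\le b_1k^{-\zeta}$.

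Take $\kappa,\lambda$ from Proposition 2.1(i). For $C$ large we have $\kappa\lambda=A\log(eN/k)/R\le\kappa_0$ and $\kappa\le R^{-1/2}$, and $\ell$ is comparable to $\log R$. Hence $T\ge cR^2/\lambda$, and $4\kappa^{T/4}$ is bounded by (1.3). Also $\kappa^2k/\ell^2$ is at most a constant multiple of $k^3/n^2$. Both claims now follow from Theorem 3.1 applied to $x_S$. $\square$

**Remark 4.2** If $N\le k^a$ and $n\ge C(a,\delta,\zeta,c_1)k^{3/2}$, then the $\kappa$ of Proposition 2.1(ii) also meets the hypotheses of Theorem 3.1(ii). With high probability, a single draw then recovers all $k$-sparse vectors.

## 5 Proof of Theorem 3.1

We use a large constant $M=M(\delta)\ge10/\delta$. The constants $M$ and $c_0$ are chosen first, and $\kappa_0$ is then taken sufficiently small. In particular $\ell\ge1$, and (2.1) gives
$$\|H_I\|\le\eta:=\sqrt{5\kappa\lambda}\le\delta/10,\qquad\#I\le4k.\tag{5.1}$$
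The definition of $\ell$ gives
$$\ell\,5^\ell\le10^\ell\le\kappa^{-1/2}.\tag{5.2}$$

### 5.1 Consequences of GRIP

Put $s(v):=\|v\|_{\ell_1}^2$ if $v\in X(S)$, and $s(v):=\lambda\|v\|_{\ell_1}^2$ if $v\in X(S^c)$.

**Lemma 5.1** *Let $v\in\Sigma_k$ belong to $X(S)$ or to $X(S^c)$, and let $\#I\le3k$. Then*
$$\|(Hv)_I\|^2\le4\kappa\Big(\frac{w(I)}k+\kappa^2\Big)\|v\|^2+\frac{8\kappa\,s(v)}k.$$

**Proof:** We use the block decomposition of [2]. For $v\ne0$ let $b:=\lceil\|v\|_{\ell_1}^2/\|v\|^2\rceil\le k$. Split the support of $v$, in decreasing order of magnitude, into blocks $B$ of size $b$, the last possibly shorter. Then
$$\sum_B\|v_B\|\le\|v\|+b^{-1/2}\|v\|_{\ell_1}\le2\|v\|,\qquad w(B)\le2s(v)/\|v\|^2.$$
Now use $\|(Hv_B)_I\|\le\|H_{I\cup B}\|\,\|v_B\|$ and (2.1). $\square$

For one unit vector $v$ and a bucket $\Lambda$ of weight $O(k)$, this gives $\|(Hv)_\Lambda\|^2=O(\kappa)$. The next lemma gives the same bound for the sum over $\ell$ vectors. This gain removes a logarithm from the final result.

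**Lemma 5.2** *Let $v_1,\dots,v_\ell$ be supported in a common set of at most $k$ indices, contained in $S$ or in $S^c$. Suppose that $s(v_p)\le\sqrt\kappa\,k$ for each $p$, and that $\|\sum_pz_pv_p\|^2\le3\|z\|^2$ for all $z\in\mathbb R^\ell$. If $w(\Lambda)\le2k$, then*
$$\sum_{p=1}^\ell\|(Hv_p)_\Lambda\|^2\le176\,\kappa.$$

**Proof:** For a unit vector $z$ put $v_z:=\sum_pz_pv_p$. Then $s(v_z)\le\ell\sqrt\kappa\,k$, so Lemma 5.1 gives
$$\|(Hv_z)_I\|^2\le12\kappa\,w(I)/k+20\,\ell\kappa^{3/2},\qquad I\subset\Lambda.$$
For $i\in\Lambda$ let $h_i:=((Hv_p)_i)_{p\le\ell}\in\mathbb R^\ell$. Take a $1/2$-net of the unit sphere with at most $5^\ell$ points. Partition $\Lambda$ into sets $I_z$, indexed by the net, so that $\langle h_i,z\rangle\ge\|h_i\|/2$ for $i\in I_z$. Since $\langle h_i,z\rangle=(Hv_z)_i$,
$$\sum_{i\in\Lambda}\|h_i\|^2\le4\sum_z\|(Hv_z)_{I_z}\|^2\le96\kappa+80\,\ell5^\ell\kappa^{3/2}.$$
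By (5.2), this is at most $176\kappa$. $\square$

### 5.2 Analysis of NThresh

Write $\nu:=\|e\|$ and
$$u_j:=x_{S\setminus\Lambda_j},\qquad a_j:=\|u_j\|,\qquad s_j:=s(u_j/a_j)\le k,$$
with $s_j:=0$ if $u_j=0$. The wrong indices added at step $j$ form the set $F_j:=\Lambda_{j+1}\setminus(\Lambda_j\cup S)$. Put
$$f_j:=\#F_j,\qquad q_j:=\#(\Lambda_j\setminus S)=\sum_{i<j}f_i.$$
If $f_j\ge1$, let $d_j\in X(F_j)$ be the unit vector with entries $f_j^{-1/2}\operatorname{sign}\langle r^j,\phi_i\rangle$. Thus $s(d_j)=\lambda f_j$.

We call step $j$ *regular* if $\#\Lambda_j\le2k$ and $a_j>M\nu$.

**Lemma 5.3** *Let step $j$ be regular. For every unit vector $d\in\Sigma_k$ vanishing on $\Lambda_j$,*
$$|\langle r^j,\Phi d\rangle-\langle u_j,d\rangle|\le|\langle Hu_j,d\rangle|+2\|(Hu_j)_{\Lambda_j}\|\,\|(Hd)_{\Lambda_j}\|+2\nu\le2\|H_I\|a_j+2\nu,\tag{5.3}$$
*where $I=S\cup\Lambda_j\cup\operatorname{supp}d$. Moreover $f_j<k$, and if $f_j\ge1$ then*
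$$f_j\le\frac{4k}{\delta^2}\,\frac{\langle r^j,\Phi d_j\rangle^2}{a_j^2}.\tag{5.4}$$
*Finally, the iteration does not end at step $j$, and*
$$\frac{a_{j+1}}{a_j}\le2\delta\sqrt{\frac{s_{j+1}}k}+2\|H_{S\cup\Lambda_j}\|+\frac{2\nu}{a_j}\le\frac12.\tag{5.5}$$

**Proof:** Write $\Lambda=\Lambda_j$, and let $\Phi_\Lambda$ consist of the columns indexed by $\Lambda$. We have $r^j=(\mathrm{Id}-P_\Lambda)(\Phi u_j+e)$. Since $u_j$ and $d$ vanish on $\Lambda$,
$$\langle r^j,\Phi d\rangle-\langle u_j,d\rangle=\langle Hu_j,d\rangle-\big\langle(\Phi_\Lambda^*\Phi_\Lambda)^{-1}(Hu_j)_\Lambda,(Hd)_\Lambda\big\rangle+\langle e-P_\Lambda e,\Phi d\rangle.$$
Together with (5.1), this proves (5.3). Also $\|P_\Lambda\Phi u_j\|\le2\eta a_j$ and $|\,\|\Phi u_j\|-a_j|\le\eta a_j$, so
$$a_j/2\le\|r^j\|\le2a_j.$$

Let $F\subset F_j$ be nonempty, and let $d$ be the normalized sign vector on $F$. Then $\langle u_j,d\rangle=0$, and (1.2) gives $\langle r^j,\Phi d\rangle\ge\frac\delta2\sqrt{\#F/k}\,a_j$. For $\#F=k$ this would contradict (5.3), because $2\eta+2/M<\delta/2$. Hence $f_j<k$, and the choice $F=F_j$ gives (5.4).

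For (5.5), read $\Lambda_{j+1}=\Lambda_j$ if no index passes the test. We may assume $a_{j+1}>0$, and we take $d=u_{j+1}/a_{j+1}$. Then $\langle u_j,d\rangle=a_{j+1}$. Every index in the support of $d$ failed (1.2), so $|\langle r^j,\Phi d\rangle|\le2\delta a_j\sqrt{s_{j+1}/k}$. Now (5.3) gives the first inequality in (5.5). Its right side is at most $2.4\delta<1/2$. In particular some index was added. $\square$

**Lemma 5.4** *If steps $0,\dots,J-1$ are regular, then $J\le k$ and $\sum_{j=0}^Js_j\le4k$. The Gram matrix of the vectors $u_j/a_j$, $j<J$, has norm at most $3$.*

**Proof:** By (5.5), each regular step adds an index of $S$, so $J\le k$. The vectors $u_0-u_1,\dots,u_{J-1}-u_J,u_J$ have disjoint supports. Their support sizes $g_0,\dots,g_J$ sum to at most $k$, and their norms are at most $a_0,\dots,a_J$. Therefore
$$\sqrt{s_j}\le\sum_{i=j}^J2^{j-i}\sqrt{g_i},$$
and Young's convolution inequality gives $\sum_js_j\le4k$. For $i\le j$, the Gram entry equals $a_j/a_i\le2^{i-j}$. Thus each row sum is at most $3$. $\square$

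Call step $j$ *early* if $\lambda q_j\le k/2$ and $a_j>M\sqrt\lambda\,\nu$. Early steps are regular. In case (ii) of the theorem we redefine $T:=\infty$. Let $J\le T$ be the largest integer such that steps $0,\dots,J-1$ are early. By (2.1) and (5.5),
$$\|H_{S\cup\Lambda_j}\|^2\le2\kappa\quad(j<J),\qquad\sum_{j<J}\frac{\nu^2}{a_j^2}\le\frac2{M^2\lambda}.\tag{5.6}$$
The main point is that the early steps do not end because the bucket has filled up.

**Lemma 5.5** *We have $\lambda q_J\le k/2$.*

**Proof:** Only steps $j<J$ with $f_j\ge1$ matter. For these put
$$\alpha_j:=\|(Hd_j)_{\Lambda_j}\|,\qquad\beta_j:=\|(Hu_j)_{\Lambda_j}\|/a_j.$$
Insert (5.3) into (5.4), and bound $|\langle Hu_j,d_j\rangle|\le\|(Hu_j)_{F_j}\|$ by Lemma 5.1. This gives
$$f_j\le\frac{96}{\delta^2}\Big(\kappa\lambda f_j+\kappa s_j+\kappa^3k+k\alpha_j^2\beta_j^2+\frac{k\nu^2}{a_j^2}\Big).\tag{5.7}$$
By (2.1), we have $\beta_j^2\le2\kappa$ and $\alpha_j^2\le\kappa(2+\lambda f_j/k)$. We distinguish two kinds of steps.

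If $\lambda f_j+s_j>\sqrt\kappa\,k$, then
$$k\alpha_j^2\beta_j^2\le4\kappa^2k+2\kappa^2\lambda f_j\le6\kappa(\lambda f_j+s_j).$$

For the remaining steps, $k\alpha_j^2\beta_j^2\le6\kappa^2k$. Take any $\ell$ of them. By Lemma 5.4, their vectors $u_j/a_j$ satisfy the hypotheses of Lemma 5.2. So do their vectors $d_j$, which have disjoint supports of total size at most $\ell\sqrt\kappa\,k\le k$. Apply that lemma with $\Lambda=\Lambda_{J-1}$, which contains every $\Lambda_j$ in question and has weight at most $3k/2$. It follows that fewer than $\ell$ of the remaining steps have $\alpha_j^2>176\kappa/\ell$, and fewer than $\ell$ have $\beta_j^2>176\kappa/\ell$. Put $\chi_j=1$ for these exceptional steps and $\chi_j=0$ for all others.

Since $\kappa\le\ell^{-2}$, inequality (5.7) becomes
$$f_j\le C_1\Big(\kappa\lambda f_j+\frac{\kappa^2k}{\ell^2}+\kappa s_j+\kappa^2k\chi_j+\frac{k\nu^2}{a_j^2}\Big),\tag{5.8}$$
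where $C_1$ depends only on $\delta$. We take $c_0:=1/(12C_1)$, $M^2\ge24C_1$ and $\kappa_0\le1/(72C_1)$.

The first term on the right of (5.8) contributes at most $f_j/4$. In case (ii) so does the second, because $f_j\ge1$. Move these contributions to the left and sum over $j$. By Lemma 5.4 and (5.6),
$$\lambda q_J\le2C_1k\Big(\frac{T\kappa^2\lambda}{\ell^2}+4\kappa\lambda+2\ell\kappa^2\lambda+\frac2{M^2}\Big),$$
where the term containing $T$ is absent in case (ii). The right side is at most $2C_1k(c_0+6\kappa_0+2/M^2)\le k/2$. $\square$

**Completion of the proof.** If $\#\Lambda_j\le2k$, then (5.1) gives
$$\|x-x^j\|\le2\|\Phi(x-x^j)\|\le2(\|r^j\|+\nu)\le4(a_j+\nu).$$
The numbers $a_j$ are nonincreasing. It therefore suffices to find one $j$ with $\#\Lambda_j\le2k$ for which $a_j\le M\nu$ or, in case (i), $a_j\le\kappa^{T/4}\|x\|$. Lemma 5.5 shows that $\#\Lambda_J\le2k$.

*Case 1: $J=T$.* This occurs only in case (i). For $\kappa_0$ small we have $\kappa T\ge1$. From (5.5), (5.6) and Lemma 5.4,
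$$\sum_{j<T}\Big(\frac{a_{j+1}}{a_j}\Big)^2\le3\Big(16\delta^2+8\kappa T+\frac8{M^2}\Big)\le27\kappa T.$$
The arithmetic-geometric mean inequality gives $a_T\le(27\kappa)^{T/2}\|x\|\le\kappa^{T/4}\|x\|$.

*Case 2: $J<T$.* Step $J$ is not early, so Lemma 5.5 gives $a_J\le M\sqrt\lambda\,\nu$. For $j\ge J$ with $a_j>M\nu$, put $\rho_j:=(M\nu/a_j)^2\in[1/\lambda,1)$. We claim that $q_j\le k\rho_j/2$ for these $j$.

For $j=J$ this follows from Lemma 5.5. If it holds for $j$, then step $j$ is regular, and (5.4), (5.3) and (2.1) give
$$f_j\le\frac{32}{\delta^2}\Big(2\kappa k+\kappa\lambda q_{j+1}+\frac{k\rho_j}{M^2}\Big)\le\frac{q_{j+1}+k\rho_j}4.$$
Here we used $\kappa\le\kappa_0\rho_j$, with $M$ large and $\kappa_0$ small. Since $q_{j+1}=q_j+f_j$, we obtain $q_{j+1}\le k\rho_j<k$. In particular $\#\Lambda_{j+1}\le2k$. If $a_{j+1}>M\nu$, then $\rho_{j+1}\ge4\rho_j$ and the induction continues. There are at most $k$ regular steps, so we reach a $j$ with $a_j\le M\nu$ and $\#\Lambda_j\le2k$. $\square$

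## 6 A random family that requires thinning

Let $V$ be a subspace of $\mathbb R^N$. Denote by $\Pi_-$ and $\Pi_+$ the orthogonal projectors onto $V$ and $V^\perp$. The rows of our matrix are
$$\sqrt{2/n}\;(\Pi_{\epsilon_i}\xi_i)^*,\qquad i=1,\dots,n,\tag{6.1}$$
where the $\epsilon_i$ are fair signs and the $\xi_i$ are standard Gaussian vectors, all independent.

These rows are i.i.d. After multiplication by $\sqrt n$ they are isotropic and subgaussian. We check in §8.1 that **P1** and **P2** hold with absolute constants, whatever $V$ is. So the theorem of [4] on **SThresh** applies to this family. Up to the order of the rows and an orthogonal change of basis, $\Phi$ is a Gaussian block diagonal matrix with two blocks. Restricted isometry properties of block diagonal matrices are studied in [8].

We now choose $V$ and the signal. Assume that
$$C_0^2\,k\log N\le n\le k^{3/2}/250,\tag{6.2}$$
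where $C_0\ge200$ is an absolute constant fixed in §7. Define
$$\mu_1:=\lfloor k/2\rfloor,\qquad f_j:=\Big\lfloor\frac{k\mu_j^2}{100n^2}\Big\rfloor,\qquad\mu_{j+1}:=\mu_j+f_j,$$
and let $L$ be the first index with $\mu_{L+1}\ge0.6n$. Since $\mu_1\ge k/3$, condition (6.2) gives $f_1\ge1$. Hence, for $j\le L$,
$$\frac{k\mu_j^2}{200n^2}\le f_j\le\frac{k\mu_j^2}{100n^2}\le\frac k{100}.\tag{6.3}$$
It follows that $1/\mu_j-1/\mu_{j+1}\ge f_j/(2\mu_j^2)\ge k/(400n^2)$. Summing this inequality, and using $f_j\le k/100$ for the lower bound, we get
$$4\le L\le1200R^2\le k/50.\tag{6.4}$$

Put $g:=\lfloor k/(2L+2)\rfloor$ and $\gamma:=\sqrt{g/n}$. Then $k/(5000R^2)\le g\le k/10$. Since $R\ge40000$, we have
$$R^{-2}\le\gamma\le R^{-1/2}.\tag{6.5}$$

Choose pairwise disjoint index sets $S_0,\dots,S_{L+1}$ and $D_1,\dots,D_L$ with
$$\#S_0=\mu_1,\qquad\#S_j=g\quad(j\ge1),\qquad\#D_j=f_j.$$
They use at most $0.6n+2k\le N$ indices. Let $\tau_j$ and $d_j$ be the indicator vectors of $S_j$ and $D_j$, normalized to unit length. Define
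$$V:=\operatorname{span}\{\tau_j-d_j:1\le j\le L\},\qquad x:=\sum_{j=0}^{L+1}\gamma^j\tau_j\in\Sigma_k.\tag{6.6}$$

The sets $D_j$ are decoys. The vectors $\Phi\tau_j$ and $\Phi d_j$ are equal in the rows with sign $+$ and opposite in the rows with sign $-$, so they are nearly orthogonal. Least squares on the bucket uses up dimensions mainly in the rows with sign $+$, and this destroys the cancellation.

## 7 Analysis of the example

**Theorem 7.1** *There is an absolute constant $C_0$ such that, under (6.2), the family (6.1) and the vector (6.6) have the following property with probability at least $1-1/N$. For every $\delta$ with*
$$C_0\sqrt{k\log N/n}\le\delta\le1,\tag{7.1}$$
*the iteration in **NThresh**$[\Phi x,k,\delta]$ ends with zero residual, and no index of $S_{L+1}$ ever enters the bucket. Every vector $z$ supported in one of the buckets satisfies*
$$\|x-z\|\ge R^{-2500R^2}\|x\|,\qquad\text{although }\sigma_k(x)=0.\tag{7.2}$$

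Thus neither a different stopping rule nor a final trimming of the bucket restores instance optimality. Theorems 4.1 and 7.1 together give the following sharp statement.

**Corollary 7.2** *Fix $0<\delta\le1/5$ and $a\ge1$. Consider all families satisfying **P1** with the constants of §8.1. There are $C,c>0$, depending only on $\delta$ and $a$, such that the following hold for $Ck\log N\le n\le N$. The positive statements hold, for each $x$, with probability at least $1-4/k$.*

(i) *If $n\ge Ck^{3/2}$, then (4.1) holds with $\varepsilon=0$ for every family.*

(ii) *If $N\le kR^a$, then (4.1) holds with $\varepsilon=R^{-cR^2}$ for every family.*

(iii) *If $n\le k^{3/2}/250$, there are a family and an $x$ for which, with probability at least $1-1/N$, (4.1) fails for all $\varepsilon<R^{-2500R^2}$, whatever the constant in (4.1).*

**Proof:** Parts (i) and (ii) follow from Theorem 4.1 with $\zeta=1$, since $\log(eN/k)\le(a+1)\log R$ in case (ii). For (iii), take $C\ge C_0^2/\delta^2$ and apply Theorem 7.1. $\square$

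The proof of Theorem 7.1 rests on an exact description of the residual. Condition on the signs, and let $n_\pm$ be the number of rows with each sign. After reordering the rows,
$$\Phi v=\sqrt{2/n}\;(G_+\Pi_+v,\;G_-\Pi_-v),$$
where $G_\pm$ are independent standard Gaussian $n_\pm\times N$ matrices.

**Lemma 7.3** *Let $\Gamma$ be a fixed set such that $X(\Gamma)$ is invariant under $\Pi_\pm$. Put*
$$p_\pm:=\max\{n_\pm-\dim\Pi_\pm X(\Gamma),\,0\},\qquad Q:=\frac2n\,(p_+\Pi_++p_-\Pi_-).$$
*For fixed $u,v\in X(\Gamma^c)$, with conditional probability at least $1-2N^{-4}$,*
$$|\langle(\mathrm{Id}-P_\Gamma)\Phi u,\Phi v\rangle-\langle Qu,v\rangle|\le C_2\sqrt{\log N/n}\;\|u\|\,\|v\|,$$
*where $C_2$ is absolute.*

**Proof:** By invariance, $\Phi X(\Gamma)=G_+\Pi_+X(\Gamma)\times G_-\Pi_-X(\Gamma)$. Its orthogonal complement is a product $W_+\times W_-$, with $\dim W_\pm=p_\pm$ almost surely. The spaces $W_\pm$ depend only on the restrictions of $G_\pm$ to $X(\Gamma)$. The vectors $\Pi_\pm u$ and $\Pi_\pm v$ are orthogonal to $X(\Gamma)$, so their images under $G_\pm$ are independent of $W_\pm$.

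In orthonormal bases of $W_\pm$, the inner product in question is therefore $2/n$ times a sum of $p_++p_-\le n$ independent terms. Of these, $p_\pm$ are distributed as $\langle\xi,\Pi_\pm u\rangle\langle\xi,\Pi_\pm v\rangle$ with $\xi$ standard Gaussian. The mean is $\langle Qu,v\rangle$. Apply (2.2) with $t$ an absolute multiple of $\sqrt{\log N/n}$, which is at most one by (6.2) for $C_0$ large. $\square$

**Proof of Theorem 7.1:** By (6.2), $k^2/n=Rk^3/n^2\ge250^2\log N$. Hoeffding's inequality then shows that
$$|n_\pm-n/2|\le k/50\tag{7.3}$$
outside an event of probability at most $2e^{-k^2/(1250n)}\le N^{-2}$. Fix signs satisfying (7.3).

*The predicted buckets.* Put $D_0:=\emptyset$, $\Gamma_0:=\emptyset$ and $\Gamma_{j+1}:=\Gamma_j\cup S_j\cup D_j$ for $0\le j\le L$. We shall prove that $\Lambda_j=\Gamma_j$ for $j\le L+1$.

Each vector $\tau_l-d_l$ is supported inside or outside $\Gamma_j$. So $X(\Gamma_j)$ is invariant under $\Pi_\pm$. For $j\ge1$,
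$$\dim\Pi_-X(\Gamma_j)=j-1,\qquad\mu_j\le\dim\Pi_+X(\Gamma_j)\le\mu_j+k/2.$$
Let $p_\pm$ and $Q$ be associated with $\Gamma_j$ as in Lemma 7.3. By (6.4) and (7.3),
$$p_\pm\le0.505n,\qquad p_-\ge0.49n,\qquad|p_--p_+|\le4\mu_l\quad(l>j).\tag{7.4}$$
For $1\le j\le L$ we also have, because $k/3\le\mu_j<0.6n$,
$$p_--p_+\ge\min\{0.49n,\ \mu_j-3k/50\}\ge\mu_j/2.\tag{7.5}$$
For $1\le l\le L$ we have $\Pi_\pm\tau_l=(\tau_l\pm d_l)/2$, and so
$$Q\tau_l=\frac{p_++p_-}n\,\tau_l-\frac{p_--p_+}n\,d_l.\tag{7.6}$$
For $l=0$ and $l=L+1$ we have $Q\tau_l=(2p_+/n)\tau_l$.

*The correlations.* For $0\le j\le L$ put
$$u:=\sum_{l\ge j}\gamma^{l-j}\tau_l,\qquad r:=(\mathrm{Id}-P_{\Gamma_j})\Phi u.$$
Then $\|u\|^2\le1.01$. If $\Lambda_j=\Gamma_j$, then $r^j=\gamma^jr$.

Apply Lemma 7.3 for each such $j$, with $v=u$ and with $v$ each coordinate vector outside $\Gamma_j$. All these estimates hold outside an event of probability at most $4N^{-2}$, which does not depend on $\delta$. The total excluded probability is at most $5N^{-2}\le1/N$.

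Let $\theta:=\delta/\sqrt k$ and take $C_0\ge11C_2$. By (7.1),
$$|\langle r,\phi_i\rangle-(Qu)_i|\le\theta/10\quad(i\notin\Gamma_j),\qquad|\,\|r\|^2-\langle Qu,u\rangle|\le1/10.$$
By (7.3), (7.4) and (7.6),
$$0.49\le\langle Q\tau_j,\tau_j\rangle\le\langle Qu,u\rangle\le1.03.$$
Hence $1/2\le\|r\|\le1.1$. An index $i\notin\Gamma_j$ therefore passes (1.2) if $|(Qu)_i|\ge1.2/\sqrt k$. It fails if $|(Qu)_i|\le60/\sqrt n$, since $\theta\ge200/\sqrt n$. Every index falls into one of these two classes:

- On $S_0$, when $j=0$, we have $(Qu)_i\ge0.99\sqrt{2/k}$. On $S_j$, when $j\ge1$, we have $(Qu)_i\ge0.49/\sqrt g\ge1.5/\sqrt k$. These indices pass.
- On $D_j$, (7.5) and (6.3) give $|(Qu)_i|\ge\mu_j/(2n\sqrt{f_j})\ge5/\sqrt k$. These indices pass.
- On $S_l$ with $l>j$, we have $|(Qu)_i|\le1.01\gamma/\sqrt g=1.01/\sqrt n$. These indices fail.
- On $D_l$ with $l>j$, (7.4), (6.3) and (6.5) give $|(Qu)_i|\le4\gamma\mu_l/(n\sqrt{f_l})\le57\gamma/\sqrt k\le57/\sqrt n$. These indices fail.
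- At all other indices $(Qu)_i=0$. These indices fail.

By induction, $\Lambda_j=\Gamma_j$ for all $j\le L+1$.

*The last step.* We have $\dim\Pi_+X(\Gamma_{L+1})\ge0.6n>n_+$. Almost surely, the span of the columns in the bucket then contains $\mathbb R^{n_+}\times\{0\}$. Since $\tau_{L+1}\perp V$, the vector $\Phi\tau_{L+1}$ lies in that space. Thus $r^{L+1}=0$, and the iteration ends without having selected any index of $S_{L+1}$.

A vector supported in $\Gamma_{L+1}$ is at distance at least $\gamma^{L+1}$ from $x$. Now (7.2) follows from (6.4), (6.5) and $\|x\|\le1.01$. $\square$

**Remark 7.4** When $N\ge n^2$ and $n$ is large, thresholds below the range (7.1) fail for a simpler reason. Take $n':=\lfloor n/(4C_0^2)\rfloor$ rows with independent Gaussian entries of variance $1/n'$, and let the other rows vanish. This family satisfies **P1** and **P2** with absolute constants. Let $x$ be the first coordinate vector. Given $y$, each other index passes (1.2) independently, with probability at least
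$$\operatorname{Prob}\{|\xi|\ge\tfrac12\sqrt{\log N}\}\ge cN^{-1/4},$$
where $\xi$ is standard normal. The expected size of the first bucket is thus at least a multiple of $n^{3/2}$. With high probability it has more than $n$ elements, and the first least squares problem is already underdetermined.

## 8 Appendix: the probabilistic properties

### 8.1 The family (6.1) satisfies P1 and P2

Let $\|x\|=1$. Then $\|\Phi x\|^2=\frac1n\sum_iY_i$, where $Y_i=2\langle\xi_i,\Pi_{\epsilon_i}x\rangle^2$. These variables are independent, with
$$\mathbb EY_i=\|\Pi_+x\|^2+\|\Pi_-x\|^2=1,\qquad\mathbb Ee^{Y_i/8}\le2.$$
So (2.2) gives **P1** with $b_1=2$ and an absolute $c_1$.

Given the signs, $\langle z,\phi_i\rangle$ is centered Gaussian with variance at most $2\|z\|^2/n$. This gives **P2** with $b_2=2$ and $c_2=1/4$.

### 8.2 P1 implies GRIP

We prove Proposition 2.1 by the covering argument of [1]. We choose $A$ first, and then take $C$ so large that $R\ge e$ and $5\kappa\lambda\le1$. Note that $\lambda\ge1$ because $n\le N$, and that $\lambda\le1/\kappa\le R$.

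For (i), consider the nonempty sets $I$ with $s$ elements in $S$ and $f$ elements outside, where $s+f\le4k$. With the convention that a term vanishes when $s=0$ or $f=0$, put
$$\psi:=s\log\frac{ek}s+f\log\frac{eN}f.$$
There are at most $e^\psi$ such sets, and $\psi\ge\max\{s+f,\log(ek)\}$.

The two terms of $\psi$ increase with $s\le k$ and $f\le N$. Replacing $s$ by $\max\{s,\kappa^2k\}$ and $f$ by $\max\{f,\kappa^2k/\lambda\}$ gives
$$\psi\le3(s+\kappa^2k)\log R+4\Big(f+\frac{\kappa^2k}\lambda\Big)\log\frac{eN}k\le7\,(w(I)+\kappa^2k)\log R.$$
Let $t^2\le1$ be the right side of (2.1). Then $nt^2=A(w(I)+\kappa^2k)\log R\ge A\psi/7$.

Apply **P1** with deviation $t/2$ on a $1/4$-net of the unit sphere of each $X(I)$. Each net has at most $9^{s+f}\le e^{3\psi}$ points. For $A$ large, the probability that (2.1) fails for some set of this type is at most
$$b_1\exp(4\psi-c_1A\psi/28)\le b_1(ek)^{-\zeta-3}.$$
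There are at most $10k^2$ pairs $(s,f)$, and (i) follows.

For (ii), group the sets by $f=\#I$ alone and put $\psi:=f\log(eN/f)$. Then $\psi\le3(f+\kappa^2k)\log(eN/k)$, so again $nt^2\ge A\psi/7$. The same union bound applies. $\square$
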